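# All-or-nothing learning of anticoncentrated IQP generative models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of a random quantum circuit is often modeled as a list of nearly independent probabilities, which no dataset of polynomial size could tell from the uniform distribution. We determine where this picture ends for two-local instantaneous quantum polynomial (IQP) circuits with uniformly random angles on a known graph. Take a random graph on $n$ qubits with $P$ edges and mean degree between $C_0\ln n$ and $n^{o(1)}$, for a large constant $C_0$. Let $m_*=P\ln n/(2(1-\gamma))$, where $\gamma$ is Euler's constant. With $(1-\varepsilon)m_*$ samples, the entire dataset is within total variation distance $o(1)$ of uniformly random bits. With $(1+\varepsilon)m_*$ samples, an estimator with unrestricted running time learns the distribution to any fixed accuracy. On the complete graph we locate the detection threshold within a factor of two, at $\Theta(n^2\log n)$ samples. There we also prove an unconditional limit on training: whatever its loss or optimizer, a one-pass algorithm needs $\Omega(n^3/\sqrt{\log m})$ bits of memory to learn from $m$ samples, for $n\le m\le2^{cn}$. Both results rest on one estimate: for a typical circuit, linear cross-entropy agrees with fidelity simultaneously for all small coherent errors.

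## I. Introduction

Sampling from random IQP circuits is believed to be classically hard, on both dense and sparse graphs [2,3]. These circuits are also among the most studied quantum generative models [4,5]. The hardness arguments use anticoncentration, which spreads the output over exponentially many bitstrings. A dataset from such a model is then a list of distinct, random-looking strings, and it is not obvious that it says anything about the circuit.

Herbst, Brandić and Pérez-Salinas [1] studied this tension by replacing the circuit with a *pseudo-independent* distribution, whose probabilities are independent up to normalization. They showed that common losses concentrate in that model. They went on to argue that polynomially many samples can neither teach a learner an anticoncentrated distribution nor separate it from the uniform one. They also conjectured that the correlations specific to a quantum circuit appear only after exponentially many samples.

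A circuit has polynomially many parameters, so a standard covering argument shows that pseudo-independence must fail at some polynomial sample size. That argument does not say when the first signal appears, or whether it grows gradually. It also leaves open whether the training obstruction survives a change of loss or optimizer.

We answer these questions for IQP circuits, with no independence assumption. On sparse random graphs the signal appears all at once. Below an explicit sample size, no test can separate the data from noise. Just above it, the distribution can be learned. On the complete graph, which is the model simulated in [1], we find the threshold up to a factor of two. We also show that one-pass training on that graph needs nearly as much memory as storing a sufficient dataset, unless it uses superpolynomially many samples.

Section II fixes notation and reviews earlier work. Sections III and IV state the sample and memory bounds. Sections V and VI discuss verification and quantum machine learning (QML), and Section VII lists what remains open. All proofs are in the appendices.

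## II. Background

### A. IQP circuits as generative models

Let $G$ be a graph on $[n]$ with $P$ edges. A *gate* $e$ is a vertex or an edge of $G$, and it carries an angle $\theta_e$. For $z\in\{\pm1\}^n$ and $x\subseteq[n]$, write $z_x=\chi_x(z)=\prod_{i\in x}z_i$. We identify subsets with bitstrings. The circuit $H^{\otimes n}e^{i\sum_e\theta_eZ_e}H^{\otimes n}$, applied to $|0^n\rangle$, has output distribution

$$
p_\theta(x)=\big|\mathbb E_z\,\chi_x(z)\psi_\theta(z)\big|^2,\qquad \psi_\theta(z)=\exp\Big(i\sum_e\theta_ez_e\Big).
$$

The averages $\mathbb E_z$ and $\mathbb E_x$ are uniform. We write $U$ for the uniform distribution and $\ell_\theta=2^np_\theta$. The linear cross-entropy and the fidelity are

$$
K(\theta,\theta')=\mathbb E_x(\ell_\theta-1)(\ell_{\theta'}-1),\qquad F(\Delta)=|\mathbb E_z\psi_\Delta(z)|^2 .
$$

Here $F(\Delta)$ is the fidelity between the states with angles $\theta$ and $\theta+\Delta$, for any $\theta$. The squared-distance loss of [1] equals $2^{-n}[K(\theta,\theta)+K(\theta',\theta')-2K(\theta,\theta')]$.

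### B. Earlier work

Certifying a flat distribution against arbitrary alternatives takes exponentially many samples [6]. Learning the outputs of random circuits is hard in the statistical query model [7]. Neither result gives the number of samples needed by an unrestricted learner that knows the circuit family. Efficient algorithms for phase states and shallow random circuits [9,10] use quantum copies measured in chosen bases, which our learner does not have.

Shen et al. [5] showed that sparse IQP models can anticoncentrate while keeping inverse-polynomial low-order gradients. Moment counts for two-local diagonal circuits go back to Nakata et al. [8], whose bounds reach order about $\sqrt n$. The constant $1-\gamma$ is the entropy deficit of the Porter–Thomas law, familiar from cross-entropy benchmarking [11]. McCarthy, Gopalakrishnan and Vasseur [12] study transitions in distinguishing candidate states from global snapshots. Our candidates form a continuous, strongly dependent family, and controlling that dependence is the main task.

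All-or-nothing transitions are known in classical sparse estimation [13,14]. Our memory bound adapts the method of Raz and of Garg, Raz and Tal [15,16], which was extended to distinguishing problems in [17].

## III. Sample thresholds

### A. Graphs and priors

For a vertex set $a$, let $N[a]$ consist of $a$ and its neighbors. Throughout, $C_0$ is a sufficiently large absolute constant, and limits are taken as $n\to\infty$.

**Definition 1 (Admissible graphs).** Let $C_0\ln n\le D\le n$. A graph is *admissible with degree scale $D$* if:

- **(G1)** all degrees are at most $2D$, and $P\ge nD/4$;
- **(G2)** $|N[a]|\ge\min(D|a|,n)/8$ for every vertex set $a$;
- **(G3)** any two disjoint vertex sets of size at least $n/\sqrt D$ are joined by an edge.

The complete graph is admissible with $D=n$. The random graph $G(n,D/n)$ is admissible with probability $1-o(1)$, by Lemma 1.

**Definition 2 (Learning problem).** Draw $\theta_0$ with independent uniform angles in $[0,2\pi)$. Obtain $\theta$ by adding to each angle an independent uniform number in $[-\rho,\rho]$. The observer receives $G$, $\rho$, $\theta_0$ and $m$ independent samples from $p_\theta$.

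The target $\theta$ is always uniformly distributed modulo $2\pi$. At $\rho=\pi$ the hint $\theta_0$ is useless, and we speak of a *cold start*. Smaller $\rho$ gives a *warm start*. The *null model* has the same hint but uniform samples.

### B. The transition

**Theorem 1 (All or nothing).** Fix $\alpha>0$ and $\varepsilon,\delta\in(0,1)$. Let $G$ be admissible and $n^\alpha/\sqrt P\le\rho\le\pi$. Put

$$
m_-=\frac{P\ln\min(\rho\sqrt P,\sqrt n)}{1-\gamma},\qquad m_+=\frac{P\ln(\rho\sqrt P)}{1-\gamma}.
$$

1. If $m\le(1-\varepsilon)m_-$, the joint law of hint and samples is within total variation distance $o(1)$ of the null model. Every learner outputs a distribution within distance $1/6$ of $p_\theta$ with probability only $o(1)$.
2. If $m\ge(1+\varepsilon)m_+$, the distance from the null model is $1-o(1)$.
3. If $\rho\sqrt D\le n^{o(1)}$, then $m_+=(1+o(1))m_-$. In this case $(1+\varepsilon)m_+$ samples suffice to output $\hat\theta$ with $d_{\rm TV}(p_{\hat\theta},p_\theta)\le\delta$, with probability $1-o(1)$. Without this condition on $\rho$, $O(m_+/\delta^2)$ samples suffice.

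No bound on running time is imposed in any part. Table I gives the main cases.

| Graph and start | Looks uniform below | Detectable above | Learnable above |
|---|---|---|---|
| $D=n^{o(1)}$, cold | $\frac{P\ln n}{2(1-\gamma)}$ | same | same |
| Any $D$, with $n^\alpha/\sqrt P\le\rho\le n^{o(1)}/\sqrt D$ | $\frac{P\ln(\rho\sqrt P)}{1-\gamma}$ | same | same |
| Complete graph, cold | $\frac{n^2\ln n}{4(1-\gamma)}$ | $\frac{n^2\ln n}{2(1-\gamma)}$ | $O(n^2\log n)$ |

*Table I. Sample thresholds on admissible graphs, up to factors $1\pm\varepsilon$ and at fixed accuracy.*

The formula has a coding interpretation. Specifying the state requires each angle to precision about $P^{-1/2}$, which costs $P\ln(\rho\sqrt P)$ nats. Each sample can supply $1-\gamma$ nats. In the first two rows, the data look like noise until almost all of the required information has arrived.

### C. Three properties of the model

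The first ingredient fixes the information per sample.

**Proposition 1 (Porter–Thomas law).** Let $G$ be admissible and $\theta$ uniform. For every continuous function $g$ on $[0,\infty)$ of polynomial growth,

$$
\mathbb E_x\,g(\ell_\theta(x))\longrightarrow\int_0^\infty g(y)e^{-y}\,dy\quad\text{in probability.}
$$

The proof is a moment count, given in Appendix B.

The second ingredient is the main estimate. For an angle vector $\Delta$, let $J(\Delta)$ be the symmetric matrix with entries $\Delta_{ij}$ on edges and zeros elsewhere. Call $\Delta$ *$\kappa$-small* if $\|J(\Delta)\|_{\rm op}\le\kappa$ and every vertex angle has absolute value at most $\kappa$.

**Proposition 2 (Cross-entropy equals fidelity, uniformly).** There are absolute constants $\kappa,c_0>0$ with the following property. For admissible $G$ and large $n$, with probability at least $1-2^{-c_0D}$ over uniform $\theta$,

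$$
|K(\theta,\theta+\Delta)-F(\Delta)|\le2^{-c_0D}\quad\text{for every }\kappa\text{-small }\Delta. \tag{1}
$$

Uniformity matters because a learner chooses its candidate after seeing the data. A direct union bound would have to cover $e^{\Theta(P\log n)}$ perturbations. We avoid it by showing that all the functions $\psi_\Delta$ lie in one ellipsoid whose axes shrink rapidly with Fourier degree. A single weighted second moment then controls all of them.

**Proposition 3 (Decay of fidelity).** For a sufficiently small absolute constant $\kappa$, every $\kappa$-small $\Delta$ satisfies $F(\Delta)\le C\exp(-c|\Delta|^2)$. Here $|\Delta|^2$ is the sum of the squared edge angles.

Both propositions are proved in Appendix C. Together they show that the circuits near $\theta$ that correlate with $p_\theta$ occupy a tiny ball. Below the threshold, the posterior cannot concentrate on such a ball, so the next sample still looks uniform. The chain rule for relative entropy extends this to the whole dataset. Appendix D gives the details.

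## IV. Training with limited memory

A *one-pass algorithm with memory $M$* reads samples one at a time and keeps at most $M$ bits between them. Its update rule may be randomized, may change with time, and may use unlimited computation. Its output is determined by its final state and its random coins.

**Theorem 2 (Memory–sample trade-off).** There is an absolute constant $c>0$ such that the following holds on the complete graph with a cold start. Suppose

$$
n\le m\le2^{cn},\qquad M\le\frac{c\,n^3}{\sqrt{\log m}}.
$$

Then every one-pass algorithm with memory $M$ distinguishes $m$ samples of $p_\theta$ from uniform samples with advantage $o(1)$. It outputs a distribution within distance $1/6$ of $p_\theta$ with probability $o(1)$.

By Theorem 1, storing $O(n^2\log n)$ samples, or $O(n^3\log n)$ bits, is enough to learn. The memory needed to learn from polynomially many samples is therefore $n^3$ up to logarithmic factors. The proof is in Appendix E.

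## V. Verification

Proposition 2 justifies linear cross-entropy as a measure of fidelity under small coherent errors in the angles. It holds even if the errors are chosen adversarially after the circuit is known.

The warm start also describes an experiment programmed with angles $\theta_0$ and subject to unknown, static calibration errors of size $\rho$. In the range of the second row of Table I, the device is indistinguishable from a completely depolarized one below the threshold. Just above it, the same data determine the distribution the device actually produces.

This is consistent with the exponential bound of [6]. That bound concerns certification against all distributions, whereas our upper bounds assume that the source belongs to the circuit family.

## VI. Implications for QML

Consider the pseudo-independent model with exponential weights, which [1] uses to represent IQP circuits. A dataset of $m$ samples from it is within $O(m^2/2^n)$ of uniform, because repeats are that rare and all tuples of distinct strings are equally likely. Theorem 1 therefore gives the range of validity of this abstraction. It is correct for every statistical test below $(1-\varepsilon)m_-$ samples, and it fails above $(1+\varepsilon)m_+$. In particular, the correlations conjectured in [1] to require exponentially many samples are visible after $O(P\log n)$.

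Theorem 2 confirms the untrainability predicted in [1] for dense IQP models and one-pass training, without reference to a loss. It covers adaptive kernels, adversarial losses and data-dependent initializations, provided that everything retained fits in memory. An online optimizer that keeps $O(\sqrt n)$ bits per parameter needs $2^{\Omega(n)}$ samples. Data retained for minibatches or later epochs count toward this memory.

## VII. Conclusion

For sparse IQP models with continuous random angles, detection and learning become possible at the same explicit sample size. For dense models, the sample complexity is $\Theta(n^2\log n)$, and one-pass training from polynomially many samples requires nearly cubic memory.

We have not determined the sharp cold-start constant when the degree is a power of $n$. We expect $m_+$ to be correct, but Proposition 2 only reaches perturbations of order $D^{-1/2}$ per angle. Our proofs do not cover the discrete angle sets of [2,3] or Haar-random circuits. Finally, the estimators in Theorem 1 use exhaustive search, and we make no claim that the threshold can be reached efficiently.

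## Appendix A: Preliminaries

We take $n$ large. The positive absolute constants $c,C$ may change between lines. Put $\beta=D^{-1/2}=o(1)$. Functions on the cube carry the inner product $\langle u,v\rangle=\mathbb E_z\bar uv$.

We use three published facts.

- **Convex concentration [18].** If $f$ is convex and $\lambda$-Lipschitz on $\mathbb R^d$ and $z$ is uniform on $\{\pm1\}^d$, then $\Pr(|f(z)-\mathbb Ef|\ge t)\le Ce^{-ct^2/\lambda^2}$.
- **Random matrix norms [19].** Let $J$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by $\rho$. If the variances in each row sum to at most $\sigma^2$, then $\Pr(\|J\|_{\rm op}\ge3\sigma+t)\le ne^{-ct^2/\rho^2}$.
- **Hypothesis selection [20].** Given $r$ candidate distributions and $O(\delta^{-2}\ln(rn))$ samples from $p$, the minimum-distance estimator succeeds with probability at least $1-1/n$. It returns a candidate within distance $3\,\mathrm{opt}+\delta/2$ of $p$, where $\mathrm{opt}$ is the distance of the best candidate.

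**Lemma 1.** For $C_0\ln n\le D\le n$, the graph $G(n,D/n)$ is admissible with probability $1-o(1)$.

*Proof.* Chernoff bounds give (G1).

For a set of size $s\le\lceil n/D\rceil$, the number of outside neighbors is binomial with mean at least $\min(Ds,n)/2$. It falls below $\min(Ds,n)/8$ with probability at most $e^{-Ds/16}$. Summing over at most $n^s$ sets for each $s$ gives (G2) at these sizes. Monotonicity of $N[\cdot]$ gives it for larger sets.

There are $e^{o(n)}$ pairs of disjoint sets of size $\lceil\beta n\rceil$. Each pair has no joining edge with probability at most $e^{-n}$. This gives (G3). ∎

For any fixed $\lambda\ge1$ and any $s_n=o(n)$, condition (G2) implies

$$
\sum_{1\le|a|\le s_n}\lambda^{|a|}2^{-|N[a]|/4}\le\sum_{s\ge1}\big(\lambda n2^{-D/32}\big)^s+2^{o(n)-n/32}\le2^{-D/64}. \tag{2}
$$

## Appendix B: The Porter–Thomas law

Call a tuple $(z^1,\dots,z^k;w^1,\dots,w^k)$ of sign strings *balanced* if $\sum_tz^t_e=\sum_tw^t_e$ for every gate $e$. The vertex conditions force $\prod_tz_i^tw_i^t=1$ for every $i$. Expanding $\ell_\theta^k$ and averaging the angles therefore gives

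$$
\mathbb E_\theta\,\ell_\theta(x)^k=2^{-kn}\,\#\{\text{balanced tuples}\}. \tag{3}
$$

Give vertex $i$ the *column* $(z_i^1,\dots,z_i^k;w_i^1,\dots,w_i^k)$. Equip $\mathbb R^k\oplus\mathbb R^k$ with the bilinear form $[(v,v'),(y,y')]=v\cdot y-v'\cdot y'$. Every sign vector is orthogonal to itself. A tuple is balanced exactly when all its columns are orthogonal to the all-ones vector and adjacent columns are orthogonal.

A subspace on which the form vanishes projects injectively onto the first $\mathbb R^k$. Hence it has dimension at most $k$ and contains at most $2^k$ sign vectors. If it contains exactly $2^k$, it is the graph of an orthogonal map preserving the cube, which is a signed permutation. If it also contains the all-ones vector, this map is a permutation $\sigma$. Its sign vectors are then $\mathcal C_\sigma=\{(y,\sigma y):y\in\{\pm1\}^k\}$.

**Lemma 2.** Fix $k$. On an admissible graph, in all but $o(2^{kn})$ balanced tuples the strings $w^t$ are a permutation of the strings $z^t$.

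*Proof.* Call a column value frequent if it occurs at least $\beta n$ times. By (G3), the frequent values are mutually orthogonal, and they are also orthogonal to the all-ones vector. The other values occupy at most $4^k\beta n=o(n)$ vertices. Tuples with fewer than $2^k$ frequent values thus number at most $(2^k-1)^n2^{o(n)}=o(2^{kn})$.

In every other tuple, the frequent values form some $\mathcal C_\sigma$. Let $a$ be the set of vertices with columns outside $\mathcal C_\sigma$. If $a$ is empty, the tuple is a permutation tuple. Otherwise, fix the columns on $a$. A vertex in $N[a]\setminus a$ has a column $(y,\sigma y)$ orthogonal to some $(v,v')\notin\mathcal C_\sigma$. So $y$ satisfies the nontrivial equation $(v-\sigma^{-1}v')\cdot y=0$, which at most half of the sign vectors do. The number of these tuples is at most

$$
k!\,2^{kn}\sum_{1\le|a|\le4^k\beta n}2^{(k+1)|a|-|N[a]|},
$$

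which is $o(2^{kn})$ by (2). ∎

*Proof of Proposition 1.* By (3) and Lemma 2, $\mathbb E_\theta\mathbb E_x\ell_\theta^k\to k!$.

Similarly, $2^{2kn}\mathbb E_\theta(\mathbb E_x\ell_\theta^k)^2$ counts balanced tuples of order $2k$ with $\prod_{t\le k}z^t_iw^t_i=1$ for all $i$. For a given permutation, this extra condition holds identically if the permutation preserves $\{1,\dots,k\}$. Otherwise it holds on a $2^{-n}$ fraction of its tuples. The second moment is therefore at most $(k!)^2+o(1)$.

So $\mathbb E_x\ell_\theta^k\to k!$ in probability for every $k$. These moments determine the exponential law, and higher moments give the uniform integrability needed for $g$. ∎

On the complete graph, all columns of a balanced tuple are mutually orthogonal. Their span is generated by $k$ sign vectors, so there are at most $4^{k^2}$ possible spans. Each contains at most $2^k$ sign vectors. This count, which is in the spirit of [8], gives

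$$
\mathbb E_\theta\,\ell_\theta(x)^k\le4^{k^2}\quad\text{for all }k\ge1\text{ on the complete graph.} \tag{4}
$$

## Appendix C: Cross-entropy and fidelity

### 1. An ellipsoid containing all small perturbations

For $S\subseteq[n]$, define a linear operator by $W_S\chi_s=10^{|s\cap S|}\chi_s$. Write $W=W_{[n]}$.

**Lemma 3.** For a sufficiently small absolute constant $\kappa$, every $\kappa$-small $\Delta$ and every $S$ satisfy $\|W_S\psi_\Delta\|^2\le1.01^{|S|}$.

*Proof.* Factor $\psi_\Delta=u_1u_2$, where $u_2$ contains the gates disjoint from $S$. Multiplication by $u_2$ is unitary and commutes with $W_S$. Hence $\|W_S\psi_\Delta\|\le\|Wu_1\|$.

Write $u_1(z)=\exp(ih\cdot z+\tfrac i2z^TJ'z)$. Here $\|h\|^2\le\kappa^2|S|$. The matrix $J'$ is $J(\Delta)$ with its $S^c\times S^c$ block set to zero, so it has rank at most $2|S|$ and norm at most $2\kappa$.

Take a spectral decomposition $J'=\sum_r\lambda_rv_rv_r^T$. Set $\xi=\sum_r\sqrt{i\lambda_r}\,g_rv_r$, with independent real standard Gaussians $g_r$. Then

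$$
u_1(z)=\mathbb E_\xi\, e^{(\xi+ih)\cdot z},\qquad\|\xi\|^2\le2\kappa\sum_{r\le2|S|}g_r^2.
$$

For $y\in\mathbb C^n$,

$$
\|We^{y\cdot z}\|^2=\prod_j\big(|\cosh y_j|^2+100|\sinh y_j|^2\big)\le e^{101\|y\|^2}.
$$

The triangle inequality now gives

$$
\|Wu_1\|\le\mathbb E\,e^{101\|\xi\|^2+101\|h\|^2}\le(1-404\kappa)^{-|S|}e^{101\kappa^2|S|}.
$$

This is at most $1.01^{|S|/2}$ for small $\kappa$. ∎

### 2. Proof of Proposition 2

Write $\psi=\psi_\theta$, $u=\psi_\Delta$ and $\theta'=\theta+\Delta$, so that $\psi_{\theta'}=u\psi$. Let $w^a$ be $w$ with the coordinates in $a$ flipped. Put

$$
g_a(w)=\overline{\psi(w)}\,\psi(w^a),\qquad A_\theta(a)=\mathbb E_wg_a(w)=\sum_xp_\theta(x)(-1)^{|a\cap x|}.
$$

Parseval's identity gives $1+K(\theta,\theta')=\sum_aA_\theta(a)A_{\theta'}(a)$.

Let $\Gamma(a,b)$ be the set of gates that have odd intersection with both $a$ and $b$. Define

$$
h_{ab}(w)=\overline{\psi(w)}\,\psi(w^a)\,\psi(w^b)\,\overline{\psi(w^{a\oplus b})}=\exp\Big(-4i\sum_{e\in\Gamma(a,b)}\theta_ew_e\Big),
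$$

$$
t_{ab}(u,v)=2^{-n}\,\mathbb E_w\,\overline{u(w)}\,v(w^a)\,h_{ab}(w).
$$

Summing over either index gives

$$
\sum_bt_{ab}(u,u)=A_\theta(a)A_{\theta'}(a),\qquad\sum_at_{ab}(u,u)=|\langle u,g_b\rangle|^2.
$$

The first sum equals $1$ at $a=\emptyset$. The second equals $F(\Delta)$ at $b=\emptyset$.

Call a set *light* if its size is at most $4\beta n$, and *heavy* otherwise. Let $R=\sum_{a,b\text{ heavy}}t_{ab}$. Inclusion–exclusion gives

$$
\begin{aligned}
K(\theta,\theta')-F(\Delta)={}&\sum_{a\ne\emptyset\text{ light}}A_\theta(a)A_{\theta'}(a)+\sum_{b\ne\emptyset\text{ light}}|\langle u,g_b\rangle|^2\\
&-\sum_{a,b\text{ light}}t_{ab}(u,u)+R(u,u).
\end{aligned}\tag{5}
$$

The third sum has absolute value at most $2^{-n+o(n)}$. We bound the other terms by random variables that do not depend on $\Delta$.

**One light set.** Let $S=N[b]$. The function $g_b$ depends only on $w_S$. The values $w_e$ on gates with odd intersection with $b$ determine $w_S$: vertex gates determine it on $b$, and cut edges then determine it on the neighbors. Thus

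$$
\mathbb E_\theta\,\overline{g_b(w)}\,g_b(w')=\mathbf 1[w_S=w'_S].
$$

Each Fourier coefficient of $g_b$ indexed by a subset of $S$ therefore has mean square $2^{-|S|}$. (For the constant coefficient, this is the rank formula of [5].) By Lemma 3,

$$
|\langle u,g_b\rangle|\le Y_b:=1.01^{|S|/2}\|W_S^{-1}g_b\|,\qquad\mathbb E\,Y_b\le(1.01^2/2)^{|S|/2}\le2^{-|S|/4}.
$$

Taking $u=1$ shows that $|A_\theta(b)|\le Y_b$ as well. Since $|A_{\theta'}(a)|\le1$ and $|\langle u,g_b\rangle|\le1$, the first two sums in (5) total at most $2\sum_{b\neq\emptyset\text{ light}}Y_b$ in absolute value. By (2), this has expectation at most $2\cdot2^{-D/64}$.

**Two heavy sets.** We first claim that for each $(a,b)$, at most $2^{o(n)}$ pairs of heavy sets $(a',b')$ satisfy $\Gamma(a',b')=\Gamma(a,b)$.

Color vertex $i$ by $c_i=(\mathbf 1_a(i),\mathbf 1_b(i))\in\mathbb F_2^2$, and define $c_i'$ from $(a',b')$ in the same way. Equality of the gate sets means that

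$$
c_i=11\iff c_i'=11,\qquad\text{and on edges,}\qquad c_i+c_j=11\iff c_i'+c_j'=11 .
$$

Call a type $(c_i,c'_i)$ frequent if at least $\beta n$ vertices have it. By (G3), the edge condition applies to any two distinct frequent types.

Suppose $(\sigma,\sigma')$ and $(\sigma,\sigma'')$ are distinct frequent types. The vertex condition shows that neither $\sigma'$ nor $\sigma''$ is $11$. The edge condition shows that $\sigma'+\sigma''\ne11$. After possibly exchanging $a'$ and $b'$, we have $\{\sigma',\sigma''\}=\{00,10\}$.

No type $(\tau,\tau')$ with $\tau'\in\{01,11\}$ can then be frequent. Indeed, exactly one of $\sigma'+\tau'$ and $\sigma''+\tau'$ equals $11$, while each equality would be equivalent to $\sigma+\tau=11$. At most four such types occur, so $|b'|<4\beta n$. This contradicts the heaviness of $b'$.

Hence $c_i'$ is a fixed function of $c_i$ outside at most $16\beta n$ vertices. There are $2^{o(n)}$ such colorings, which proves the claim.

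Now $\mathbb E_\theta\,h_{ab}(w)\overline{h_{a'b'}(w')}$ is zero or one. It vanishes unless $\Gamma(a,b)=\Gamma(a',b')$ and $w,w'$ agree on $a\cap b$. Therefore, for all $s,s'$,

$$
\mathbb E_\theta|R(\chi_s,\chi_{s'})|^2\le2^{o(n)}4^{-n}\sum_{a,b}2^{-|a\cap b|}=2^{o(n)}(7/8)^n.
$$

Expand $u$ in characters and apply Cauchy–Schwarz and Lemma 3:

$$
|R(u,u)|\le1.01^n\Big(\sum_{s,s'}100^{-|s|-|s'|}|R(\chi_s,\chi_{s'})|^2\Big)^{1/2}.
$$

The right side does not depend on $\Delta$. Its expectation is at most $2^{o(n)}(1.01^2\sqrt{7/8})^n\le0.96^n$.

Since $D\le n$, we have shown that $\mathbb E_\theta\sup_\Delta|K-F|\le2^{-2c_0D}$ for an absolute $c_0>0$. Markov's inequality finishes the proof. ∎

### 3. Proof of Proposition 3

Choose a cut $(S,S^c)$ whose edges carry at least half of $|\Delta|^2$. Let $J_0$ be the $S^c\times S$ block of $J(\Delta)$. Cauchy–Schwarz over the coordinates in $S^c$ gives

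$$
F(\Delta)\le\mathbb E\prod_{j\in S^c}|\cos y_j|\le\mathbb E\,e^{-\|\sin y\|^2/2},\qquad y=J_0(z-z').
$$

Here $z,z'$ are independent uniform sign vectors on $S$, and the sine acts coordinatewise. Put $\sigma^2=\mathbb E\|y\|^2\ge|\Delta|^2$. We may assume $\sigma\ge1$.

Let $d(y)$ be the Euclidean distance from $y$ to $[-1,1]^{S^c}$. We have $(|y_j|-1)_+\le y_j^2/4$ and $\mathbb Ey_j^4\le3(\mathbb Ey_j^2)^2\le6\kappa^2\,\mathbb Ey_j^2$. Hence $\mathbb E\,d(y)\le\kappa\sigma$.

Both $\|y\|$ and $d(y)$ are convex and $2\kappa$-Lipschitz in $(z,z')$. For small $\kappa$, convex concentration gives $\mathbb E\|y\|\ge0.9\sigma$. It also gives $\|y\|\ge0.8\sigma$ and $d(y)\le0.2\sigma$, except with probability $Ce^{-c\sigma^2}$.

The scalar inequality $|t|\le2|\sin t|+2(|t|-1)_+$ implies $\|y\|\le2\|\sin y\|+2d(y)$. So $\|\sin y\|\ge0.2\sigma$ outside the exceptional event, and the bound follows. ∎

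## Appendix D: Proof of Theorem 1

### 1. Learning implies testing

**Lemma 4.** Suppose a learner outputs $q$ with $d_{\rm TV}(q,p_\theta)\le1/6$ with probability $r$. With $n$ more samples and $O(\log n)$ more bits of memory, one can distinguish the model from the null model with advantage $r-o(1)$.

*Proof.* Let $E=\{x:q(x)\ge2^{-n}\}$. Then

$$
d_{\rm TV}(p_\theta,U)\le d_{\rm TV}(p_\theta,q)+q(E)-U(E)\le2d_{\rm TV}(p_\theta,q)+p_\theta(E)-U(E).
$$

By Proposition 1, the left side tends to $1/e$ in probability. On success, therefore, $p_\theta(E)-U(E)\ge0.03$, except with probability $o(1)$. Accept if the frequency of $E$ among the new samples exceeds $U(E)+0.01$. Hoeffding's inequality gives the claim. ∎

### 2. Localizing the prior

Put $\rho_0=\kappa/(8\sqrt D)$. If $\rho>\rho_0$, divide $[-\rho,\rho]$ into equal intervals of half-width between $\rho_0/2$ and $\rho_0$. Reveal to the observer the interval containing each coordinate of $\theta-\theta_0$. This can only help the observer. It produces the same problem with a smaller width and a new hint that is again uniform.

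For the lower bounds we may thus assume $\rho\le\rho_0$. By (G1), $\rho_0\sqrt P=\Theta(\sqrt n)$. With $m_-$ keeping its original value,

$$
H:=P\ln(\rho\sqrt P)=(1+o(1))(1-\gamma)m_-,\qquad H=\Theta(P\log n).
$$

Call a point $\theta$ of the box around $\theta_0$ *good* if it satisfies (1) and $\theta-\theta_0$ is $\kappa/2$-small. The random matrix bound gives $\|J(\theta-\theta_0)\|_{\rm op}\le4\rho\sqrt D$ with probability $1-o(1)$. So $\theta$ is good with probability $1-o(1)$.

Each lower bound will impose one further condition on $\theta$, also of probability $1-o(1)$. Let $\Theta$ be the set of good points satisfying it. For all but an $o(1)$ fraction of hints, $\Theta$ fills a $1-o(1)$ fraction of the box. Fix such a hint and let $\mu$ be uniform on $\Theta$. Replacing the prior by $\mu$ changes every probability by $o(1)$.

On $\Theta$, Eq. (1) with $\Delta=0$ and Cauchy–Schwarz give $|K(\theta,\theta')|\le2$.

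**Lemma 5 (Isolation).** For $\theta\in\Theta$ and $2^{1-c_0D}\le\eta\le1/2$,

$$
\mu\{\theta':K(\theta,\theta')\ge\eta\}\le2\Big(\frac{C\ln(1/\eta)}{\rho^2P}\Big)^{P/2}.
$$

*Proof.* The difference $\theta'-\theta$ is $\kappa$-small. If $K\ge\eta$, then (1) gives $F(\theta'-\theta)\ge\eta/2$. Proposition 3 then gives $|\theta'-\theta|^2\le C\ln(1/\eta)$. A ball of radius $r$ in $\mathbb R^P$ has volume at most $(2\pi er^2/P)^{P/2}$. Under $\mu$, the edge angles have density at most $2(2\rho)^{-P}$. ∎

### 3. Below the threshold

The derivative of $\ln\int_0^\infty y^{1+s}e^{-y}dy$ at $s=0$ is $1-\gamma$. By Proposition 1, for a small fixed $s>0$ we may take as the further condition

$$
\ln\mathbb E_x\ell_\theta^{1+s}\le s(1-\gamma)(1+\varepsilon/2). \tag{6}
$$

For $X=(x_1,\dots,x_t)$, let $L_\theta(X)=\prod_i\ell_\theta(x_i)$ and $L=\int L_\theta\,d\mu$. Let $Q_t$ be the law of $t$ samples, which has density $L$ with respect to $U^{\otimes t}$.

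Draw $X\sim Q_t$, and draw $\theta,\theta'$ independently from the posterior given $X$. The triple has density $L_\theta L_{\theta'}/L$ with respect to $\mu\otimes\mu\otimes U^{\otimes t}$.

Given $X$, the next sample has density $\mathbb E[\ell_\theta\mid X]$. Its $\chi^2$-divergence from $U$ is $\mathbb E[K(\theta,\theta')\mid X]$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give

$$
\mathrm{KL}(Q_m\|U^{\otimes m})\le\sum_{t<m}\Big(\eta+2\Pr\nolimits_t[K(\theta,\theta')\ge\eta]\Big). \tag{7}
$$

Take $\eta=n^{-3}$, which Lemma 5 allows because $C_0$ is large. Put $h=(1-\varepsilon/4)H$. We split the event in (7) into three cases.

- The event $L(X)<\eta$ has probability $\mathbb E_U[L\,\mathbf 1_{L<\eta}]\le\eta$.
- The pair $(\theta',X)$ is distributed as a true parameter and its data. By Markov's inequality and (6),
$$
\Pr[L_{\theta'}(X)>e^h]\le e^{-sh+sm(1-\gamma)(1+\varepsilon/2)}\le e^{-s\varepsilon H/4}.
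$$
- Otherwise $L_{\theta'}/L\le e^h/\eta$. Since $\mathbb E_UL_\theta=1$, Lemma 5 bounds this contribution by
$$
\frac{e^h}{\eta}\,(\mu\otimes\mu)\{K\ge\eta\}\le e^{h-H+O(P\ln\ln n)}=e^{-\Omega(H)}.
$$

Since $m=O(n^2\log n)$, the right side of (7) is $o(1)$. Pinsker's inequality proves the total variation statement in part 1. The learning statement follows from Lemma 4, because $m+n\le(1-\varepsilon/2)m_-$. ∎

### 4. Above the threshold

Return to the original width $\rho$ and put $H_+=(1-\gamma)m_+$. Place a fixed grid in $[-\rho,\rho]^{P+n}$ and translate it by $\theta_0$ to obtain a set $\mathcal N$. Choose the spacing so that $\theta$ has a grid point $\tilde\theta$ within Euclidean distance $1/\ln n$. Since $n=o(P)$ and $\rho\sqrt P\ge n^\alpha$, this is possible with

$$
\ln|\mathcal N|\le(1+o(1))H_+ .
$$

The point $\tilde\theta$ is uniform modulo $2\pi$. The characters $z_e$ are orthonormal, so

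$$
d_{\rm TV}(p_\theta,p_{\tilde\theta})\le\|\psi_\theta-\psi_{\tilde\theta}\|\le\|\theta-\tilde\theta\|_2=o(1).
$$

Fix a small $\varepsilon'>0$. Let $\phi(y)=\min(\max(y,\lambda),1/\lambda)/(1+\lambda)$. Since $\int_0^\infty y\ln y\,e^{-y}dy=1-\gamma$, we can fix $\lambda>0$ with

$$
\int_0^\infty y\ln \phi(y)\,e^{-y}dy>(1-\varepsilon')(1-\gamma).
$$

From $m$ samples, form the list

$$
\mathcal L=\Big\{\vartheta\in\mathcal N:\ \sum_{i\le m}\ln \phi(\ell_\vartheta(x_i))\ge(1-\varepsilon')(1-\gamma)m\Big\}.
$$

The function $\ln\phi$ is bounded. For data from $p_\theta$, Proposition 1 applied to $\tilde\theta$ and Hoeffding's inequality show that $\tilde\theta\in\mathcal L$ with probability $1-o(1)$, provided $m\to\infty$.

For uniform data, $\mathbb E_x\phi(\ell_\vartheta)\le1$ for every $\vartheta$. Markov's inequality gives

$$
\mathbb E_U|\mathcal L|\le|\mathcal N|\,e^{-(1-\varepsilon')(1-\gamma)m}. \tag{8}
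$$

**Part 2.** If $m\ge(1+\varepsilon)m_+$ and $\varepsilon'$ is small, the bound (8) tends to zero. Testing whether $\mathcal L$ is empty distinguishes the two models with error $o(1)$.

**Part 3.** If $\rho\sqrt D\le n^{o(1)}$, then $\rho\sqrt P\le n^{1/2+o(1)}$, so $m_+=(1+o(1))m_-$.

Form $\mathcal L$ from the first $\lfloor(1-\varepsilon')m_-\rfloor$ samples. For uniform data, (8) gives $|\mathcal L|\le e^{3\varepsilon'H_+}$ with probability $1-o(1)$. The list depends only on the hint and these samples. By part 1, the same size bound therefore holds for the real data.

The list also contains $\tilde\theta$. Hypothesis selection reaches distance $\delta$ with $O(\varepsilon'H_+/\delta^2)$ fresh samples, which is at most $\varepsilon m_+$ for small $\varepsilon'$. For general $\rho$, apply hypothesis selection to all of $\mathcal N$. ∎

## Appendix E: Proof of Theorem 2

By Lemma 4, and after decreasing $c$, it suffices to prove the distinguishing bound. Localize the prior as in Appendix D.2, so that $\rho^2P=\Theta(n)$. Fix the algorithm's random coins.

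### 1. Parameters

Let $j=\lceil\sqrt{\log_2m}\rceil$, $\Lambda=2^{11j}$ and $\bar\ell_\theta=\min(\ell_\theta,\Lambda)$. By (4),

$$
\mathbb E_\theta\mathbb E_x(\ell_\theta-\bar\ell_\theta)\le4^{(j+1)^2}\Lambda^{-j}\le m^{-3}.
$$

We take $\mathbb E_x(\ell_\theta-\bar\ell_\theta)\le m^{-2}$ as the further condition defining $\Theta$.

Put $\eta=2^{-c_1n}$. For a small absolute constant $c_1$, Lemma 5 gives

$$
\mu\{\theta':K(\theta,\theta')\ge\eta\}\le2^{-P}\quad\text{for all }\theta\in\Theta. \tag{9}
$$

Set $B=2^{P/4}$ and $k=\lfloor c_1n/(4\log_2\Lambda)\rfloor$. Then $\Lambda^k\le\eta^{-1/4}$ and $k=\Omega(\sqrt n)$. For small $c$, the hypotheses imply $m\le\eta^{-1/5}$ and $M\le kP/8$.

Let $\nu$ be any probability measure with $\nu\le B^3\mu$. By (9),

$$
\mathbb E_x\Big(\int(\ell_\theta-1)\,d\nu\Big)^2=\iint K\,d\nu\,d\nu\le\eta+2B^32^{-P}\le2\eta.
$$

Chebyshev's inequality at level $\eta^{1/4}$ now gives

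$$
\mathbb E_x\Big(\int\bar\ell_\theta\,d\nu\Big)^k\le(1+\eta^{1/4})^k+2\eta^{1/2}\Lambda^k\le1+1/m. \tag{10}
$$

### 2. Truncated likelihoods

Run the algorithm on uniform samples $X_1,X_2,\dots$, and let $V_t$ be its state after $t$ of them. All expectations below refer to this run. Define $f_0=1$ and

$$
g_t=f_t\,\mathbf 1[f_t\le B],\qquad f_{t+1}(v,\theta)=\mathbb E\big[g_t(V_t,\theta)\,\bar\ell_\theta(X_{t+1})\,\big|\,V_{t+1}=v\big].
$$

Then $f_t\le B\Lambda$. By induction on $t$,

$$
\Pr[V_t=v]\,f_t(v,\theta)\le\Pr\nolimits_\theta[V_t=v], \tag{11}
$$

where the right side refers to samples from $p_\theta$. In particular, $\mathbb E\int f_t(V_t,\theta)\,d\mu\le1$.

We claim that truncation removes little mass:

$$
\mathbb E\int(f_t-g_t)(V_t,\theta)\,d\mu\le m^{-2}\qquad(t\le m). \tag{12}
$$

Fix $t$ and a state $v$, and let $A=\{\theta:f_t(v,\theta)>B\}$. If $\mu(A)<B^{-2}$, the integral in (12) at this state is at most $\Lambda/B$.

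Otherwise, let $\mu_A$ be $\mu$ conditioned on $A$, and put

$$
Z_r=\mathbb E\Big(\int f_r(V_r,\theta)\,d\mu_A\Big)^k.
$$

Jensen's inequality gives

$$
Z_{r+1}\le\mathbb E\Big(\int g_r(V_r,\theta)\,\bar\ell_\theta(X_{r+1})\,d\mu_A\Big)^k .
$$

Condition on $V_r$ and write $y=\int g_r\,d\mu_A$. If $y<1$, the inner integral is at most $\Lambda$. If $y\ge1$, then $\nu=g_r\mu_A/y$ satisfies $\nu\le B^3\mu$, and (10) applies. Hence

$$
Z_{r+1}\le(1+1/m)Z_r+\Lambda^k,\qquad\text{so}\qquad Z_t\le6m\Lambda^k .
$$

On the other hand, $Z_t\ge\Pr[V_t=v]B^k$. Summing over the at most $2^M$ states bounds the left side of (12) by

$$
\frac\Lambda B+2^M\cdot6m\Lambda^kB^{-k}\cdot B\Lambda\le\frac\Lambda B+2^{-(k-2)P/8+O(n)}\le m^{-2}.
$$

This proves (12).

### 3. The final state

Let $d_t=\mathbb E\,\big|\int f_t(V_t,\theta)\,d\mu-1\big|$, so that $d_0=0$. By Jensen's inequality and the triangle inequality,

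$$
d_{t+1}\le d_t+\mathbb E\int(f_t-g_t)\,d\mu+\mathbb E\int g_t(\ell_\theta-\bar\ell_\theta)\,d\mu+\mathbb E\Big|\int g_t(\ell_\theta-1)\,d\mu\Big|.
$$

Here $f_t,g_t$ are evaluated at $V_t$, and $\ell_\theta,\bar\ell_\theta$ at the independent sample $X_{t+1}$. The first error term is at most $m^{-2}$ by (12). So is the second, by the condition defining $\Theta$.

For the third, condition on $V_t$ and put $y=\int g_t\,d\mu$. By (9),

$$
\mathbb E_x\Big(\int g_t(\ell_\theta-1)\,d\mu\Big)^2\le\eta y^2+2B^22^{-P}.
$$

Since $\mathbb Ey\le1$, the third term is at most $2\sqrt\eta\le m^{-2}$. Therefore $d_m\le3/m$.

By (11), the total variation distance between the final states in the two models is at most

$$
\sum_v\Pr[V_m=v]\Big(1-\int f_m(v,\theta)\,d\mu\Big)_+\le d_m=o(1).
$$

Restoring the original prior adds $o(1)$. ∎
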